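\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}

\title{A Short Proof of Linear Convergence for\\ Decentralized Optimization with Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
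LEAD is a decentralized primal-dual algorithm whose agents exchange only compressed messages. Liu, Li, Wang, Tang and Yan proved that it converges linearly on smooth strongly convex problems, up to the level of the gradient noise. We give a short proof of their main theorem, with the same parameter ranges, Lyapunov function, contraction factor and noise term. Each of the three squares in the Lyapunov function is expanded once, and the results are added. Besides the contraction of a gradient step, only two scalar coefficients need to be checked. Both factor, and the factors are the theorem's bounds on the averaging parameter.
\end{abstract}

\section{Introduction}

In decentralized optimization, $n\ge2$ agents on a network cooperate to find
\begin{equation}\label{problem}
\vx^*=\operatorname*{arg\,min}_{\vx\in\RR^d}f(\vx),\qquad f(\vx)=\frac1n\sum_{i=1}^nf_i(\vx).
\end{equation}
Agent $i$ knows only $f_i$ and talks only to its neighbors. When $d$ is large, the messages are compressed. The algorithm LEAD of \citet{lead} keeps a linear rate under unbiased compression of any precision, and it needs neither bounded gradients nor similar local functions.

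The main theorem of that paper is a one-step recursion for a Lyapunov function built from the errors of a primal, a dual and a state variable. Its proof uses five lemmas. It introduces an auxiliary metric, tracks the increments of the dual variable and their correlation with the compression error, and finds the admissible parameters by solving two quadratic inequalities. We show that all of these steps can be avoided. Our contributions are as follows.
\begin{itemize}
\item We prove the theorem from three expansions of a square and the standard contraction of a gradient step. The only outside result used is the co-coercivity of the gradient of a smooth convex function.
\item We measure the disagreement among the \emph{decoded} messages by a single number, which includes their compression noise. The three expansions then have only scalar coefficients, and the parameter conditions can be read off from their sum.
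\item We correct a boundary case. The recursion holds on the whole stated parameter range, but its factor, stated to be below $1$, can equal $1$ at an endpoint. The same expansions give linear convergence there as well.
\end{itemize}

\section{Related Works}

Without compression, LEAD reduces to NIDS \citep{nids} and Exact Diffusion \citep{ed}. The pseudoinverse norm for the dual error comes from the analysis of NIDS. The averaged state variable is due to DIANA \citep{diana}, and our estimate \eqref{state} is the familiar estimate for that update. Combining the dual cross term with the gradient step, as in \eqref{dual}, is also standard; see the analyses of ProxSkip \citep{proxskip} and RandProx \citep{randprox}. The Lyapunov function and all constants in Theorem~\ref{thm} are those of \citet{lead}.

The closest later work is Prox-LEAD \citep{proxlead}, which adds a nonsmooth regularizer. It already writes the primal update as a correction of the communicated variable. We credit to it that form of the update and the strategy of expanding the squared errors directly. It proves a different theorem, under different assumptions on the gradient oracle, and it quotes the bound for LEAD from \citet{lead}. Its full-gradient complexity contains $\sqrt C(1+C)\kappa_f\kappa_g$ where that of LEAD contains $C\kappa_f\kappa_g$, in the notation of Section~\ref{sec:theory}. What we add is the reduction to two scalar signs, which recovers the original constants exactly. The same argument covers Prox-LEAD, with the smaller of these two terms (Remark~\ref{rem:prox}).

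Other analyses of compressed methods of this type have different goals. COLD \citep{cold} removes the product of condition numbers for compressors with relative variance below one. CEDAS \citep{cedas} obtains linear speedup in the number of agents, and CED-EF \citep{cedef} does so with biased compressors. To our knowledge, the original proof is the only earlier proof of Theorem~\ref{thm} in its stated form.

\section{Algorithm}

The local vectors are stacked as the rows of $n\times d$ matrices. Thus $\vX$ has rows $\vx_i^\top$, and $\nabla\vF(\vX)$ has rows $\nabla f_i(\vx_i)^\top$. A stochastic estimate of the latter is written $\nabla\vF(\vX;\xi)$. We use the Frobenius inner product and norm, and $\|\vX\|_\vP^2=\langle\vX,\vP\vX\rangle$ for a symmetric $\vP\succeq0$. The pseudoinverse of $\vP$ is $\vP^\dagger$, and $\vone$ is the all-ones vector. Put
\[
\vX^*=\vone(\vx^*)^\top,\qquad \vD^*=-\nabla\vF(\vX^*).
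\]

\begin{assumption}[Mixing matrix]\label{a1}
The matrix $\vW\in\RR^{n\times n}$ is symmetric, doubly stochastic and primitive. Its off-diagonal entries vanish outside the edges of the network.
\end{assumption}

Consequently $\vI-\vW\succeq0$, and its kernel is spanned by $\vone$. We write $\beta=\lambda_{\max}(\vI-\vW)>0$.

\subsection{The LEAD Iteration}

LEAD has parameters $\eta,\gamma,\alpha$. It starts from arbitrary $\vX^0$ and $\vH^1$, and from any $\vD^1$ with columns in the range of $\vI-\vW$. It sets $\vX^1=\vX^0-\eta\nabla\vF(\vX^0;\xi^0)$ and, for $k\ge1$, computes
\begin{equation}\label{alg}
\begin{aligned}
\vY^k&=\vX^k-\eta\nabla\vF(\vX^k;\xi^k)-\eta\vD^k,\\
\hat\vY^k&=\vH^k+Q(\vY^k-\vH^k),\\
\vH^{k+1}&=(1-\alpha)\vH^k+\alpha\hat\vY^k,\\
\vD^{k+1}&=\vD^k+\tfrac{\gamma}{2\eta}(\vI-\vW)\hat\vY^k,\\
\vX^{k+1}&=\vX^k-\eta\nabla\vF(\vX^k;\xi^k)-\eta\vD^{k+1}.
\end{aligned}
\end{equation}
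The random compressor $Q$ acts on each row, and only its output is transmitted.

Algorithm~1 of \citet{lead} also stores a matrix $\vH_w^k$, starting from $\vW\vH^1$. It forms $\hat\vY_w^k=\vH_w^k+\vW Q(\vY^k-\vH^k)$ and sets $\vH_w^{k+1}=(1-\alpha)\vH_w^k+\alpha\hat\vY_w^k$. By induction $\vH_w^k=\vW\vH^k$ and $\hat\vY_w^k=\vW\hat\vY^k$, so its iterates are those of \eqref{alg}.

\section{Theoretical Analysis}\label{sec:theory}

We state the assumptions and results here and prove them in Appendix~\ref{app}. As usual, the expectations in Assumptions~\ref{a2} and~\ref{a3} are conditional on everything generated before the draw in question. No independence among agents is needed.

\begin{assumption}[Compression]\label{a2}
For some $C\ge0$ and every $\vx\in\RR^d$, we have $\EE Q(\vx)=\vx$ and $\EE\|Q(\vx)-\vx\|^2\le C\|\vx\|^2$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{a3}
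For every $i$ and $\vx$, the estimate $\nabla f_i(\vx;\xi)$ has mean $\nabla f_i(\vx)$ and $\EE\|\nabla f_i(\vx;\xi)-\nabla f_i(\vx)\|^2\le\sigma_i^2$. We set $\sigma^2=\frac1n\sum_i\sigma_i^2$.
\end{assumption}

\begin{assumption}[Curvature]\label{a4}
There are constants $0<\mu\le L$ such that, for all $i$, $\vx$ and $\vy$,
\[
\tfrac\mu2\|\vx-\vy\|^2\le f_i(\vx)-f_i(\vy)-\langle\nabla f_i(\vy),\vx-\vy\rangle\le\tfrac L2\|\vx-\vy\|^2 .
\]
\end{assumption}

\begin{theorem}[Constant stepsize; \citealp{lead}, Theorem 1]\label{thm}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $0<\eta\le2/(\mu+L)$. Put
\[
q=\mu\eta(2-\mu\eta),\qquad a_1=\frac{4(1+C)}{C\beta\gamma+2},
\]
and suppose that
\begin{gather}
0<\gamma<\min\Big\{\frac{2}{(3C+1)\beta},\ \frac{2q}{(2-q)C\beta}\Big\},\label{gamma}\\
\frac{C\beta\gamma}{2(1+C)}\le\alpha\le\frac1{a_1}\min\Big\{\frac{2-\beta\gamma}{4-\beta\gamma},\ q\Big\}.\label{alpha}
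\end{gather}
For $C=0$, the second bound in \eqref{gamma} is read as $+\infty$. Define
\begin{align*}
\cL^k&=(1-a_1\alpha)\|\vX^k-\vX^*\|^2+\frac{2\eta^2}{\gamma}\|\vD^k-\vD^*\|^2_{(\vI-\vW)^\dagger}+a_1\|\vH^k-\vX^*\|^2,\\
\rho&=\max\Big\{\frac{1-q}{1-a_1\alpha},\ \ 1-\frac{\gamma}{2\lambda_{\max}((\vI-\vW)^\dagger)},\ \ 1-\alpha\Big\}.
\end{align*}
Then, for every $k\ge1$,
\begin{equation}\label{main}
\frac1n\EE\cL^{k+1}\le\rho\,\frac1n\EE\cL^k+\eta^2\sigma^2 .
\end{equation}
The interval \eqref{alpha} has positive length. On it $\rho\le1$, and $\rho<1$ if and only if $0<a_1\alpha<q$.
\end{theorem}

\begin{remark}[Endpoints]\label{rem:end}
\citet{lead} assert $\rho<1$ on all of \eqref{alpha}. By its definition, however, $\rho=1$ if $a_1\alpha=q$, or if $C=\alpha=0$. These are the only exceptions. In both cases \eqref{main} holds with a factor below $1$ once the weight $a_1$ in $\cL^k$ is suitably lowered.
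\end{remark}

The complexity and consensus bounds follow from the theorem. Let $\kappa_f=L/\mu$ and $\kappa_g=\beta\lambda_{\max}((\vI-\vW)^\dagger)$.

\begin{corollary}[Complexity]\label{cor1}
The choice $\eta=\frac1L$, $\gamma=\frac1\beta\min\{1,\frac1{4C\kappa_f}\}$, $\alpha=\frac1{8(1+C)\kappa_f}$ is admissible and gives
\[
\frac1{1-\rho}\le\max\{8(1+C)\kappa_f,\ 2\kappa_g,\ 8C\kappa_f\kappa_g\}.
\]
Hence, for $\sigma=0$, $\mathcal O\big(((1+C)(\kappa_f+\kappa_g)+C\kappa_f\kappa_g)\log\frac1\epsilon\big)$ iterations reduce $\EE\cL^k$ by a factor $\epsilon$.
\end{corollary}

\begin{corollary}[Consensus error]\label{cor2}
In Theorem~\ref{thm}, suppose that $\rho<1$, and let $\bar\vx^k=\frac1n\sum_i\vx_i^k$. Then
\[
\frac1n\sum_{i=1}^n\EE\|\vx_i^k-\bar\vx^k\|^2\le\frac1n\EE\|\vX^k-\vX^*\|^2\le\frac{2\rho^{k-1}}n\EE\cL^1+\frac{2\eta^2\sigma^2}{1-\rho}.
\]
\end{corollary}

\begin{remark}[Composite problems]\label{rem:prox}
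Prox-LEAD minimizes $f+r$, with $r$ proper, closed and convex, by applying $\operatorname{prox}_{\eta r}$ to the rows of each new primal iterate in \eqref{alg}. Under Assumptions~\ref{a1}--\ref{a4}, Theorem~\ref{thm} holds for it too, with the errors measured from its fixed point.
\end{remark}

\section{Conclusion}

The linear convergence of LEAD follows from one gradient estimate and three expansions of a square. In the weighted sum of the expansions, the error of the communicated variable cancels. The lower bound on $\alpha$ controls the compression noise, the first upper bound controls the disagreement among the decoded messages, and the second upper bound keeps $\rho\le1$.

\appendix
\section{Proofs of the results}\label{app}

\subsection{One iteration in error variables}

Let $\vB=\frac\gamma2(\vI-\vW)$ and $b=\beta\gamma/2$, so that $0\preceq\vB\preceq b\vI$. Fix $k$ and define the $n\times d$ matrices
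\[
x=\vX^k-\vX^*,\quad u=\eta(\vD^k-\vD^*),\quad h=\vH^k-\vX^*,\quad y=\vY^k-\vX^*,\quad\hat y=\hat\vY^k-\vX^*.
\]
A superscript $+$ denotes the value at step $k+1$. Since $\vB\vX^*=0$, the iteration \eqref{alg} reads
\begin{equation}\label{err}
x^+=y-\vB\hat y,\qquad u^+=u+\vB\hat y,\qquad h^+=h+\alpha(\hat y-h).
\end{equation}
The gradient enters only through
\[
z:=y+u=x-\eta\big(\nabla\vF(\vX^k;\xi^k)-\nabla\vF(\vX^*)\big).
\]
The columns of $\vD^k$ lie in the range of $\vB$ by induction. So do those of $\vD^*$, because $\vone^\top\vD^*=-n\nabla f(\vx^*)^\top=0$. Hence $\vB\vB^\dagger u=u$.

We write $\EE_\xi$ for the expectation over $\xi^k$ given the past, and $\EE_Q$ for the expectation over the $k$th compression given the past and $\xi^k$.

\subsection{Two lemmas}

\begin{lemma}[Gradient step]\label{lem1}
If $0<\eta\le2/(\mu+L)$, then $\EE_\xi\|z\|^2\le(1-q)\|x\|^2+n\eta^2\sigma^2$.
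\end{lemma}

\begin{lemma}[Communication step]\label{lem2}
Let $S=\EE_Q\|\hat y\|_\vB^2$ and $R=\|y-h\|^2$. Then
\begin{align}
\EE_Q\|x^+\|^2&\le\|y\|^2-(2-b)S+2bCR,\label{primal}\\
\EE_Q\|u^+\|_{\vB^\dagger}^2&=\|u\|_{\vB^\dagger}^2-\|u\|^2+\|z\|^2-\|y\|^2+S,\label{dual}\\
\EE_Q\|h^+\|^2&\le(1-\alpha)\|h\|^2+\alpha\|y\|^2-\alpha\big(1-(1+C)\alpha\big)R.\label{state}
\end{align}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem1}}

This is the textbook argument. A convex function $g$ that is $\ell$-smooth, with $\ell\ge0$, is co-coercive \citep[Theorem 2.1.5]{nesterov}:
\[
\|\nabla g(\vx)-\nabla g(\vy)\|^2\le\ell\,\langle\nabla g(\vx)-\nabla g(\vy),\vx-\vy\rangle .
\]
Apply this to each $f_i-\frac\mu2\|\cdot\|^2$ with $\ell=L-\mu$. The matrix $v=\nabla\vF(\vX^k)-\nabla\vF(\vX^*)-\mu x$ then satisfies $\|v\|^2\le(L-\mu)\langle v,x\rangle$, and $\langle v,x\rangle\ge0$ by convexity. Therefore
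\[
\|\EE_\xi z\|^2=\|(1-\mu\eta)x-\eta v\|^2\le(1-\mu\eta)^2\|x\|^2-\eta\big(2-\eta(\mu+L)\big)\langle v,x\rangle\le(1-q)\|x\|^2 .
\]
The variance of $z$ is at most $n\eta^2\sigma^2$ by Assumption~\ref{a3}.\qed

\subsection{Proof of Lemma~\ref{lem2}}

Assumption~\ref{a2} gives $\EE_Q\hat y=y$ and $\EE_Q\|\hat y-y\|^2\le CR$. Splitting second moments into mean and variance, we get
\begin{equation}\label{moments}
S\le\|y\|_\vB^2+bCR,\qquad\EE_Q\|\hat y-h\|^2\le(1+C)R.
\end{equation}
Expand the squares of the three updates in \eqref{err}, using $\vB^2\preceq b\vB$ for the first and $\vB\vB^\dagger u=u$ for the second:
\begin{align*}
\EE_Q\|x^+\|^2&\le\|y\|^2-2\|y\|_\vB^2+bS,\\
\EE_Q\|u^+\|_{\vB^\dagger}^2&=\|u\|_{\vB^\dagger}^2+2\langle u,y\rangle+S,\\
\EE_Q\|h^+\|^2&=\|h\|^2+2\alpha\langle h,y-h\rangle+\alpha^2\EE_Q\|\hat y-h\|^2 .
\end{align*}
Now insert \eqref{moments} and the identities $2\langle u,y\rangle=\|z\|^2-\|u\|^2-\|y\|^2$ and $2\langle h,y-h\rangle=\|y\|^2-\|h\|^2-R$.\qed

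\subsection{Proof of Theorem~\ref{thm}}

Put $\theta=a_1\alpha$. Condition \eqref{gamma} gives $b<1$, and \eqref{alpha} says that
\begin{equation}\label{hyp}
(1+C)\alpha\ge bC,\qquad\theta\le\frac{1-b}{2-b},\qquad\theta\le q.
\end{equation}
In particular $0\le\theta<1/2$. The Lyapunov function is $\cL^k=(1-\theta)\|x\|^2+\|u\|_{\vB^\dagger}^2+a_1\|h\|^2$.

Add \eqref{primal}, \eqref{dual} and \eqref{state} with the weights $1-\theta$, $1$ and $a_1$. The terms in $\|y\|^2$ cancel, leaving
\begin{equation}\label{sum}
\EE_Q\cL^{k+1}\le\|z\|^2+\|u\|_{\vB^\dagger}^2-\|u\|^2+(1-\alpha)a_1\|h\|^2-c_SS-c_RR,
\end{equation}
where
\begin{align*}
c_S&:=(1-\theta)(2-b)-1=(2-b)\Big(\frac{1-b}{2-b}-\theta\Big),\\
c_R&:=\theta\big(1-(1+C)\alpha\big)-2(1-\theta)bC=(2-\theta)\big((1+C)\alpha-bC\big).
\end{align*}
The last equality uses $\theta(1+bC)=2(1+C)\alpha$, which follows from the definition of $a_1$. Both coefficients are nonnegative by \eqref{hyp}, so the last two terms of \eqref{sum} can be dropped. Lemma~\ref{lem1} and $\|u\|_{\vB^\dagger}^2\le\lambda_{\max}(\vB^\dagger)\|u\|^2$ now give
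\begin{align*}
\EE_\xi\EE_Q\cL^{k+1}
&\le(1-q)\|x\|^2+\Big(1-\frac1{\lambda_{\max}(\vB^\dagger)}\Big)\|u\|_{\vB^\dagger}^2+(1-\alpha)a_1\|h\|^2+n\eta^2\sigma^2\\
&\le\rho\,\cL^k+n\eta^2\sigma^2 .
\end{align*}
Taking total expectations proves \eqref{main}.

The assertions about $\rho$ are immediate from its definition and $0\le\theta\le q$. Finally, at the left endpoint of \eqref{alpha} we have $\theta=\theta_0:=2bC/(1+bC)$. Clearing denominators shows that
\[
\theta_0<\frac{1-b}{2-b}\iff(3C+1)b<1+Cb^2,\qquad\quad\theta_0<q\iff bC<\frac q{2-q}.
\]
The two bounds in \eqref{gamma} imply these two inequalities, so the interval has positive length.\qed

\subsection{Proofs of the corollaries and remarks}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Here $q\ge1/\kappa_f$, $\beta\gamma\le1$ and $C\beta\gamma\le1/(4\kappa_f)$. These give \eqref{gamma} and the lower bound in \eqref{alpha}. Since $a_1\le2(1+C)$, we have $\theta\le1/(4\kappa_f)<\min\{1/3,q\}$, which gives the upper bound. As $1-q=(1-1/\kappa_f)^2$, the first entry of $\rho$ is at most $1-1/\kappa_f$. The other two are $1-\beta\gamma/(2\kappa_g)$ and $1-\alpha$.
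\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
The average minimizes the sum of squared distances to the $\vx_i^k$, which gives the first inequality. For the second, use $\|\vX^k-\vX^*\|^2\le2\cL^k$ and iterate \eqref{main}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:end}]
Inequality \eqref{sum} remains valid, with $c_S$ and $c_R$ in their unfactored forms, if $a_1$ is replaced throughout by any $a\in[0,a_1]$ and $\theta=a\alpha$.

Suppose that $a_1\alpha=q$. Then $\alpha$ lies strictly above the left endpoint of \eqref{alpha}, so $c_R>0$ at $a=a_1$. Taking $a$ slightly smaller keeps $c_R>0$ and $c_S\ge0$, and it makes $0<\theta<q$. The resulting factor is below $1$.

If $C=\alpha=0$, take $a=0$. Then $c_R=0$ and $c_S=1-b>0$. The state term disappears, and the factor is $\max\{1-q,\,1-1/\lambda_{\max}(\vB^\dagger)\}<1$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:prox}]
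Let $\vx^*$ minimize $f+r$, and put
\[
\vX^*=\vone(\vx^*)^\top,\qquad\vY^*=\vone\big(\vx^*-\eta\nabla f(\vx^*)\big)^\top,\qquad\vD^*=\vone\nabla f(\vx^*)^\top-\nabla\vF(\vX^*).
\]
Measure $y$, $\hat y$ and $h$ from $\vY^*$, also in $\cL^k$. Then $\vB\vY^*=0$ and $\vone^\top\vD^*=0$, and the formulas for $z$, $u^+$ and $h^+$ are unchanged. The proximal map is nonexpansive and sends $\vY^*$ to $\vX^*$, so $\|x^+\|\le\|y-\vB\hat y\|$. This is all that \eqref{primal} requires, and the rest of the proof applies as written.
\end{proof}

\end{document}
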